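# Firm Thresholding and the Price of Convex Penalties in Linear Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article determines how much accuracy can be lost when a linear inverse problem is regularized by least squares with a convex penalty. Suppose that the problem is Hölder stable with exponent $\lambda\in(0,1]$ on a compact, possibly non-convex class of solutions, and let $\delta$ be the noise level. A convex functional of firm thresholding type, whose penalty need not be convex, attains the rate $\delta^\lambda$. Its damped version has a convex penalty and attains $\delta^{2\lambda/(2+\lambda)}$. For every compact operator of infinite rank we find a class on which no convex penalty chosen a priori has a better exponent, even if it depends on the operator, the class and $\delta$. The loss occurs in classical problems. In numerical differentiation with a unit step of unknown position as solution, the best $L^1$ error of a convex penalty is of order $\delta^{2/3}$ instead of $\delta$. For superpositions of separated balls and elliptic smoothing of order between $1/2$ and $3/2$ we obtain the exact rates, up to a logarithm in one borderline case. We also prove lower bounds for white noise and, for operators bounded in the error norm, for arbitrary a posteriori parameter choices.

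**Key words:** linear inverse problems, firm thresholding, convex regularization, conditional stability, lower bounds, edge recovery

**AMS subject classifications:** 65J22, 65J20, 47A52, 90C25, 52A41, 62G20

## 1 Introduction

Penalized least squares is the standard device for solving a linear inverse problem. Given data $g=Tx+e$ with $\|e\|\le\delta$, one minimizes

$$J(u)=\|Tu-g\|^2+\Phi(u).\tag{1.1}$$

Most penalties $\Phi$ in use are convex. Examples are quadratic penalties [12], the total variation [21], and weighted $\ell_1$-norms, which lead to iterative soft thresholding [10].

Fornasier and Rauhut [13] observed that for unitary $T$ also hard thresholding and the firm thresholding of [14] minimize convex functionals, although their penalties are not convex. For an ill-posed problem, however, the convexity condition of [13] requires a damping term which makes the penalty itself convex. This raises two questions. Is anything lost by the damping? And if so, could a better convex penalty avoid the loss?

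The natural benchmark is conditional stability [7]. Suppose that the solution lies in a compact class $\mathcal X$ on which the inverse of $T$ is Hölder continuous with exponent $\lambda$. Then minimizing the discrepancy over $\mathcal X$ gives the error $O(\delta^\lambda)$. For convex $\mathcal X$ this is of the form (1.1) with a convex penalty. But the classes that describe sparse objects and edges are not convex, and they are often much more stable than their convex hulls, see [1, 18] for such classes.

Our main result answers both questions. Convex penalties can guarantee the rate

$$\delta^{2\lambda/(2+\lambda)},$$

and no better exponent. The rate is attained by a damped firm thresholding functional adapted to $T$ and $\mathcal X$. For every compact operator of infinite rank there is a class on which no convex penalty does better, where the penalty may depend on $T$, $\mathcal X$ and $\delta$ but not on the data. Without the damping our functional is still convex, and it attains $\delta^\lambda$.

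The worst case is not exotic: it is realized by the numerical differentiation of a function with one kink. We further treat images made of finitely many separated balls, observed through an elliptic operator that smooths by $a\in(1/2,3/2)$ derivatives. For the $L^p$ error, $1\le p\le2$, we find the best rate for every admissible concavity $\gamma\le1/2$ of the penalty, up to a logarithm in one borderline case. Convex penalties are suboptimal precisely when $a<1/2+1/p$. For $a<1/2+1/(2p)$ none of them improves on the rate of wavelet soft thresholding, and the same holds for cartoon images in the plane.

The lower bounds for convex penalties persist under white noise. If $T$ is bounded in the error norm, the bound for balls also persists under every a posteriori choice of the regularization parameter, with a change in the exponent that tends to zero as the number of balls grows.

Earlier lower bounds concern other situations. Nikolova [19] compares the qualitative behavior of convex and non-convex penalties at edges. Zhang, Wainwright and Jordan [25] treat separable penalties, and Kelner et al. [16] the preconditioned Lasso. Bellec [3] bounds the prediction error of seminorm penalties, and Traonmilin, Gribonval and Vaiter [23] optimize convex penalties for noiseless recovery. Closest in spirit is the work of Celentano and Montanari [6], who consider general convex penalties for Gaussian random matrices in a proportional limit and exhibit a gap in the limiting error. To our knowledge, a loss in the convergence rate valid for all convex penalties has not been established for a linear inverse problem.

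The construction behind our upper bounds uses known ideas. It is a quadratic envelope in the sense of [5], for finite classes it is the $Q$-aggregation of [9], and the concavity is measured as in [22].

All results concern the minimizer of (1.1) itself, so other data terms and post-processing are not covered. Our penalties may be expensive to evaluate for large classes. We do not decide whether the loss occurs for the class of all $s$-sparse vectors with the $\ell_2$ error.

The material is arranged as follows. Section 2 introduces the functional and proves the upper bounds. Section 3 contains the matching lower bounds. Section 4 is concerned with edges, and Section 5 with parameter choice and white noise. Two technical proofs are given in the Appendix.

## 2 Motivation

### 2.1 Some notation

Let $T:\mathcal K\to\mathcal H$ be a bounded linear operator between real separable Hilbert spaces, and let $\mathcal X\subset\mathcal K$ be compact. Errors are measured in a continuous norm $|||\cdot|||$ on $\mathcal K$, with dual

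$$|||w|||_*=\sup\{\langle w,v\rangle:\ |||v|||\le1\}\in[0,\infty].$$

We call $\mathcal X$ *$\lambda$-stable*, $0<\lambda\le1$, if

$$|||x-x'|||\le C_0\|T(x-x')\|^\lambda\qquad\text{for all }x,x'\in\mathcal X.\tag{2.1}$$

The constants in $\lesssim,\gtrsim,\asymp$ may depend on $T$, $\mathcal X$ and the norm, but not on $\delta$, $\Phi$, or the parameters $\gamma,\tau$ below.

**Definition 1.** (a) A proper function $\Phi:\mathcal K\to\mathbb R\cup\{\infty\}$ has *concavity at most $\gamma$*, $0\le\gamma\le1$, if $\Phi+\gamma\|T\cdot\|^2$ is convex.

(b) The *error of $\Phi$* is the supremum of $|||u-x|||$ over all $x\in\mathcal X$, all $g$ with $\|g-Tx\|\le\delta$ and all minimizers $u$ of (1.1). It is infinite if for some such $g$ there is no minimizer.

(c) $\mathcal E_\gamma(\delta)$ is the infimum of the errors of all penalties with concavity at most $\gamma$.

The functional $J$ is convex for every $\gamma\le1$, and $\mathcal E_0$ refers to convex penalties. The infimum is taken separately for each $\delta$, so all a priori parameter choices are included. Jointly convex penalties with auxiliary variables, such as frame coefficients or the adaptive weights of [13], are included by minimizing over these variables.

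### 2.2 A functional modelling firm thresholding

In the scalar case the undamped penalty of [13] is

$$\min_{v\ge0}\big(v|u|+\theta(\rho-v)^2\big)=\begin{cases}\rho|u|-\gamma u^2,&|u|\le2\theta\rho,\\ \theta\rho^2,&|u|>2\theta\rho,\end{cases}\qquad\gamma=\frac1{4\theta}.$$

It arises from the counting penalty $\theta\rho^2\mathbf 1_{u\ne0}$ by adding $\gamma u^2$, taking the convex envelope, and subtracting $\gamma u^2$ again. We apply the same operation to the constraint $u\in\mathcal X$, with $\|Tu\|^2$ in place of $u^2$.

For a probability measure $\pi$ on $\mathcal X$ write

$$u_\pi=\int x\,d\pi(x),\qquad V(\pi)=\int\|T(x-u_\pi)\|^2d\pi(x).$$

The function

$$F(u)=\min\Big\{\int\|Tx\|^2d\pi(x):\ u_\pi=u\Big\},\qquad\min\emptyset=\infty,$$

is convex. For $0<\gamma<1$ we define the *firm penalty* and the *damped firm penalty* by

$$\Phi_\gamma(u)=\gamma\big(F(u)-\|Tu\|^2\big),\qquad\Psi_\gamma(u)=\gamma(1-\gamma)F\Big(\frac u{1-\gamma}\Big).$$

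Then $\Phi_\gamma$ has concavity at most $\gamma$, and $\Psi_\gamma$ is convex. The minimizers of (1.1) with $\Phi=\Phi_\gamma$ are the barycenters $u_\pi$ of the minimizers of

$$Q(\pi)=\|Tu_\pi-g\|^2+\gamma V(\pi)=(1-\gamma)\|Tu_\pi-g\|^2+\gamma\int\|Tx-g\|^2d\pi(x).\tag{2.2}$$

All these minima exist, because the probability measures on $\mathcal X$ form a weakly compact set.

**Proposition 2.1.** *Let $\mathcal X$ be $\lambda$-stable and $R=\max_{x\in\mathcal X}|||x|||$. Then the error of $\Phi_\gamma$ is at most $C_0(5\delta^2/\gamma)^{\lambda/2}$. The minimizers for $\Psi_\gamma$ are those for $\Phi_\gamma$ multiplied by $1-\gamma$, so its error is larger by at most $\gamma R$. In particular, for $0<\delta<1$,*

$$\mathcal E_{1/2}(\delta)\lesssim\delta^\lambda,\qquad\mathcal E_0(\delta)\lesssim\delta^{2\lambda/(2+\lambda)}.$$

*Proof.* Let $x^\dagger$ be the true solution and let $\pi$ minimize $Q$. Comparison with the point mass at $x^\dagger$ gives

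$$\|Tu_\pi-g\|^2+\gamma V(\pi)\le\delta^2.\tag{2.3}$$

Hence

$$\int\|T(x-x^\dagger)\|^2d\pi=V(\pi)+\|T(u_\pi-x^\dagger)\|^2\le5\delta^2/\gamma.$$

Since $|||u_\pi-x^\dagger|||\le\int|||x-x^\dagger|||\,d\pi$, the first claim follows from (2.1) and Jensen's inequality. The second follows from the identity

$$\|(1-\gamma)Tu-g\|^2+\Psi_\gamma((1-\gamma)u)=(1-\gamma)\big(\|Tu-g\|^2+\Phi_\gamma(u)\big)+\gamma\|g\|^2.$$

For the bound on $\mathcal E_0$ choose $\gamma=\delta^{2\lambda/(2+\lambda)}$. ■

### 2.3 An algorithm for the minimization of Q

Replace $\mathcal X$ by a $\delta$-net $x_1,\dots,x_N\in\mathcal X$ for the distance $\|T\cdot\|$, and put $S\pi=\sum_i\pi_iTx_i$. The right hand side of (2.2) is then a convex quadratic function on the simplex. The projected gradient method is the thresholded Landweber iteration

$$\pi^{(n)}=\Big(\pi^{(n-1)}-\frac{\nabla Q(\pi^{(n-1)})}{2\|S\|^2}-\rho_n\Big)_+,$$

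where the scalar threshold $\rho_n$ makes the entries sum to one.

By [2, Theorem 3.1] we have $Q(\pi^{(n)})\le\min Q+2\|S\|^2/n$, and $\min Q\le4\delta^2$. The proof of Proposition 2.1 only needs $Q(\pi)\lesssim\delta^2$. Its rates are therefore reached after $\lceil2\|S\|^2/\delta^2\rceil$ steps.

## 3 The Price of a Convex Penalty

The damping looks like a crude way of enforcing convexity. We now show that in the worst case nothing better is available.

### 3.1 A monotonicity inequality

For a finite sequence $z_0,\dots,z_n$ put

$$(Lz)_j=\sum_{0\le i\le n,\ |i-j|=1}(z_i-z_j).$$

This is a second difference in the interior and a first difference at the two ends.

**Lemma 3.1.** *Let $\Phi$ have concavity at most $\gamma\le1/2$. Let $x_j\in\mathcal K$, $y_j=Tx_j$ and $e_j\in\mathcal H$ for $0\le j\le n$, and let $u_j$ minimize (1.1) for the data $y_j+e_j$. Then*

$$\sum_{j=0}^n\langle(Ly)_j,e_j\rangle-2\gamma\sum_{j=0}^{n-1}\|y_{j+1}-y_j\|^2\le\sum_{j=0}^n|||u_j-x_j|||\cdot|||T^*(L(y-e))_j|||_*.\tag{3.1}$$

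*Proof.* The function $J-(1-\gamma)\|T\cdot\|^2$ is convex. So a minimizer $u$ satisfies $J(u')\ge J(u)+(1-\gamma)\|T(u'-u)\|^2$ for all $u'$. Adding the two inequalities for minimizers $u,u'$ belonging to data $g,g'$ yields

$$\langle T(u-u'),g-g'\rangle\ge(1-\gamma)\|T(u-u')\|^2.\tag{3.2}$$

Put $v_j=u_j-x_j$, and abbreviate $\nabla y=y_{j+1}-y_j$, and likewise $\nabla e$ and $\nabla v$. For consecutive indices (3.2) reads

$$\langle\nabla y+T\nabla v,\nabla e-T\nabla v\rangle+\gamma\|\nabla y+T\nabla v\|^2\ge0.$$

The last term is at most $2\gamma\|\nabla y\|^2+\|T\nabla v\|^2$. Therefore

$$-\langle\nabla y,\nabla e\rangle-2\gamma\|\nabla y\|^2\le-\langle T\nabla v,\nabla(y-e)\rangle.$$

Now sum over $j$ and use $-\sum_j\langle\nabla z,\nabla w\rangle=\sum_j\langle(Lz)_j,w_j\rangle$ on both sides. ■

The mechanism is geometric. If the noise points towards the center of curvature of the polygon $(y_j)$, then removing it increases distances between neighboring data. A convex penalty cannot do this. It must either keep the noise, which $T^{-1}$ amplifies, or shrink the whole polygon.

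REMARK: Only (3.2) was used. Hence the lower bounds derived from (3.1) hold for every selection of minimizers. With $\gamma=0$ they also hold for solutions of $T^*(g-Tu)\in M(u)$ with a monotone operator $M$, and so for plug-and-play methods with firmly nonexpansive denoisers [20].

### 3.2 A simple case: numerical differentiation

Let $\mathcal K=\mathcal H=L^2(0,1)$, $Tu(z)=\int_0^zu$ and $|||\cdot|||=\|\cdot\|_{L^1}$. Consider the unit steps

$$\mathcal X=\{\mathbf 1_{[t,1]}:\ 0\le t\le1/2\}.$$

The images under $T$ of the steps at $t$ and $t'$ differ by $|t-t'|$ on $[1/2,1]$. So this class is $1$-stable.

**Theorem 3.2.** *For this problem and small $\delta$ we have $\mathcal E_{1/2}(\delta)\asymp\delta$ and $\mathcal E_0(\delta)\asymp\delta^{2/3}$. More precisely, $\mathcal E_0(\delta)\ge\delta^{2/3}/27$ for $\delta\le8^{-3/2}$.*

*Proof.* The upper bounds are in Proposition 2.1. Two steps at distance $\delta$ are compatible with the same data, so $\mathcal E_{1/2}(\delta)\ge\delta/2$.

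Let $\tau=\delta^{2/3}$, $n=\lfloor1/(2\tau)\rfloor$ and $x_j=\mathbf 1_{[j\tau,1]}$. Then $1/4\le(n-1)\tau\le1/2$. For $0<j<n$ the function $(Ly)_j$ is a hat of height $\tau$ and base $2\tau$. Since $T^*w(z)=\int_z^1w$, we get

$$\|(Ly)_j\|^2=\tfrac23\tau^3\le\delta^2,\qquad\|T^*(Ly)_j\|_\infty=\tau^2.$$

At the two ends $\|T^*(Ly)_j\|_\infty\le\tau$. Choose $e_j=(Ly)_j$ for $0<j<n$ and $e_0=e_n=0$. If a convex penalty has error $\varepsilon$, then (3.1) gives

$$\frac{\tau^2}6\le\frac23(n-1)\tau^3\le\varepsilon\big(2\tau+5(n-1)\tau^2\big)\le\frac92\varepsilon\tau.\qquad■$$

REMARK: The exponent $2/3$ is familiar from the saturation of classical Tikhonov regularization [12]. That limitation belongs to one quadratic penalty and disappears with other filters. Theorem 3.2 applies to all convex penalties.

### 3.3 The case of a general compact operator

**Theorem 3.3.** *Let $T$ be compact and of infinite rank, normalized by $\|T\|=1$. Let $|||\cdot|||$ be the norm of $\mathcal K$, and let $0<\lambda\le1$. Then there are a compact $\lambda$-stable class $\mathcal X$ and noise levels $\delta_i\to0$ such that*

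$$\mathcal E_0(\delta_i)\ge\frac14\,\delta_i^{\frac{2\lambda}{2+\lambda}+\frac1i}.$$

*Hence $2\lambda/(2+\lambda)$ is the largest exponent that convex penalties attain on all compact $\lambda$-stable classes.*

*Proof.* Let $T\phi_k=\sigma_k\psi_k$ be a singular system with $\sigma_1=1$. For $i\ge1$ choose $k_i$ so large that

$$h_i:=\sigma_{k_i}^{2/(2-\lambda)}\le2^{-i^2-3},$$

and put $n_i=\lfloor2^{-i-1}/h_i\rfloor$. Let $\mathcal X$ consist of $0$ and the points

$$x_{i,j}=(2^{-i}+jh_i)\phi_1+(-1)^jh_i^\lambda\phi_{k_i},\qquad0\le j\le n_i,\quad i\ge1.$$

This set is compact. The $\phi_1$-coordinates of two distinct points $x,x'$ differ by some $t\le1$, and $t\ge h_i$ for each block $i$ that contains one of them. Thus

$$\|x-x'\|\le t+2t^\lambda\le3\|T(x-x')\|^\lambda.$$

Fix $i$ and drop it from the notation. Put $\delta=\sigma_kh^\lambda=h^{1+\lambda/2}$, so that $\sigma_k\delta=h^2$. We apply Lemma 3.1 to the $i$-th block with $e_j=-(-1)^j\delta\psi_k$. Then

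$$\sum_j\langle(Ly)_j,e_j\rangle=4n\delta^2,\qquad\sum_j\|T^*(L(y-e))_j\|\le2h+8nh^2.$$

Since $2^{-i-2}\le nh\le1/4$, we obtain

$$\mathcal E_0(\delta)\ge\frac{2nh}{1+4nh}\,h^\lambda\ge2^{-i-2}\delta^{2\lambda/(2+\lambda)}.$$

Finally $\delta\le2^{-i^2}$, so $2^{-i}\ge\delta^{1/i}$. ■

## 4 Exact Rates for Edges

### 4.1 Sparse superpositions of separated objects

Let $D\subset\mathbb R^d$ be bounded and open, and let $\mathcal K=L^2(D)$, with functions extended by zero. We assume that $T$ *smooths by $a$ derivatives* in the sense that

$$\|Tu\|\asymp\|u\|_{H^{-a}(\mathbb R^d)},\qquad T^*Tu=(Au)|_D,\tag{4.1}$$

where $A$ is a pseudodifferential operator with symbol in $S^{-2a}_{1,0}$. Examples are the blur $(I-\Delta)^{-a/2}$, and the Radon transform, for which $a=(d-1)/2$ [17, Chapter II].

Let $|||\cdot|||=\|\cdot\|_{L^p}$ and $f(z)=(r^2-|z|^2)_+^\sigma$, where either

$$\sigma=0,\ \ 1\le p\le2,\qquad\text{or}\qquad|\sigma|<1/2,\ \ p=2.$$

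The function $f$ vanishes outside the ball $B$ of radius $r$, and for $\sigma=0$ it is the indicator of $B$. Fix closed cubes $Q_1,\dots,Q_s$ such that the sets $Q_i+\overline B$ are disjoint and contained in $D$. Our class $\mathcal X$ consists of the functions

$$x_\vartheta=\sum_{i=1}^sc_if(\cdot-m_i),\qquad\vartheta=(c_i,m_i)_i\in\Theta:=\prod_{i=1}^s\big([1,2]\times Q_i\big).$$

The relevant exponents are

$$\lambda=\sigma+\frac1p,\qquad\mu=\sigma+\frac12+a,\qquad\beta=\min\{\mu,\,2+\lambda-\mu\}.$$

We put $\ell(\tau)=\log(1/\tau)$ if $\mu=1+\lambda/2$, and $\ell(\tau)=1$ otherwise.

**Theorem 4.1.** *Assume (4.1) and $1<\mu<2$. For small $\delta$ and $0\le\gamma\le1/2$ let*

$$\mathcal R=\delta^\lambda+\min\big\{\delta^{\lambda/\beta},\ (\delta/\gamma)^{\lambda/(2-\mu)}\big\},$$

*with $\delta/0=\infty$. Then*

$$\mathcal R/\ell(\delta)\ \lesssim\ \mathcal E_\gamma(\delta)\ \lesssim\ \mathcal R.$$

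*No reconstruction method at all has a worst case error $o(\delta^\lambda)$.*

Thus convex penalties are suboptimal exactly when $\mu<1+\lambda$. In that range, and away from the borderline case, the optimal rate is reached if and only if $\gamma\gtrsim\delta^{\mu-1}$. For edges ($\sigma=0$) and the $L^2$ error the rates are as follows.

| smoothing order | best convex penalty | attained by | firm penalty $\Phi_{1/2}$ |
|---|---|---|---|
| $1/2<a<3/4$ | $\delta^{1/(2a+1)}$ | a linear method | $\delta^{1/2}$ |
| $3/4<a<1$ | $\delta^{1/(4-2a)}$ | $\Psi_\gamma$ | $\delta^{1/2}$ |
| $1\le a<3/2$ | $\delta^{1/2}$ | $\Psi_\gamma$ | $\delta^{1/2}$ |

For the Radon transform in $\mathbb R^3$, edges and the $L^1$ error, the two rates are $\delta^{2/3}$, up to a logarithm, and $\delta$.

The proof rests on two lemmas. Let $x(t)$, $t\in\mathbb R^s$, be the function with all $c_i=1$ whose $i$-th object is shifted from the center of $Q_i$ by $t_i$ along the first axis. Let $\Gamma_\tau=\tau\mathbb Z^s\cap[0,r_0]^s$, with $r_0>0$ so small that $x(t)\in\mathcal X$ for all $t\in[0,r_0]^s$.

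**Lemma 4.2.** *Under the assumptions of Theorem 4.1 the following holds for small $\tau$.*

*(a) We have $|||x_\vartheta-x_{\vartheta'}|||\lesssim|\vartheta-\vartheta'|^\lambda$ and $\|T(x_\vartheta-x_{\vartheta'})\|\asymp|\vartheta-\vartheta'|$. If $\pi$ is a probability measure on $\Theta$ with mean $\bar\vartheta$ and $w^2=\int|\vartheta-\bar\vartheta|^2d\pi$, then $\|T(u_\pi-x_{\bar\vartheta})\|\lesssim w^\mu$.*

*(b) There are vectors $e(t)$ with $\|e(t)\|\le\delta$ and $|||T^*e(t)|||_*\lesssim\delta\tau^{\mu-\lambda}$ such that for all $t\ne t'$ in $\Gamma_\tau$*

$$\langle e(t),T(x(t')-x(t))\rangle\gtrsim\delta\tau^\mu.$$

*Moreover, $|||x(t')-x(t)|||\gtrsim\tau^\lambda$.*

*(c) There are linear maps $W(t):\mathbb R^s\to L^{p'}(D)$ of norm $\lesssim1$, and a number $\Lambda\ge1$ with $\Lambda\tau^2\lesssim\tau^{\beta+\mu-\lambda}\ell(\tau)$, such that for $t,t'\in\Gamma_\tau$*

$$|||T^*T(x(t')-x(t))-W(t)(t'-t)|||_*\le\Lambda|t'-t|^2.$$

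This is proved in the Appendix. The second lemma is a soft thresholding estimate of a familiar type, compare [15].

**Lemma 4.3.** *Under the assumptions of Theorem 4.1 we have $\mathcal E_0(\delta)\lesssim\delta^{\lambda/\mu}$. For $p=2$ this is attained by a linear method.*

*Proof.* Take an orthonormal basis of compactly supported $C^2$ wavelets. Choose its coarsest level, which includes the scaling functions, so fine that every basis function meeting the support of an element of $\mathcal X$ is supported in $D$. Write $u_{[j]}$ for the coefficients of $u$ at level $j$. Then

$$\|u\|_{H^{-a}}^2\asymp\sum_j2^{-2aj}\|u_{[j]}\|_2^2,\qquad\|u\|_{L^p}\lesssim\sum_j2^{jd(1/2-1/p)}\|u_{[j]}\|_p,$$

see [8]. Choose $K$ with $2^{-K\mu}\asymp\delta$. Let $U$ be the span of the basis functions of level at most $K$ that are supported in $D$, and let $\tilde x$ be the projection of the solution $x$ onto $U$.

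By (A.1) below, $\|x_{[j]}\|_2\lesssim2^{-j(\sigma+1/2)}$. If $\sigma=0$, then $x_{[j]}$ has at most $n_j\asymp2^{j(d-1)}$ non-zero entries, each of size $O(2^{-jd/2})$. In both cases

$$\|g-T\tilde x\|\lesssim\delta,\qquad|||x-\tilde x|||\lesssim2^{-K\lambda}\asymp\delta^{\lambda/\mu}.$$

For $p=2$ let $\Phi$ vanish on $U$ and be infinite elsewhere. For the minimizer $u$, the difference $v=u-\tilde x$ satisfies $\|Tv\|\lesssim\delta$. Hence $\|v\|_{L^2}\lesssim2^{aK}\delta\asymp\delta^{\lambda/\mu}$.

For $p<2$, so that $\sigma=0$, let $\Phi$ be infinite outside $U$, and on $U$ put

$$\Phi(u)=\sum_{j\le K}\rho_j\|u_{[j]}\|_1,\qquad\rho_j=\delta\,2^{-aj}n_j^{-1/2}\kappa_j,\qquad\kappa_j=2^{-(K-j)(\mu-\lambda)/2}.$$

Splitting $v_{[j]}$ along the support of $x_{[j]}$ gives

$$\|u_{[j]}\|_1-\|x_{[j]}\|_1\ge\|v_{[j]}\|_1-2n_j^{1/2}\|v_{[j]}\|_2.$$

So $J(u)\le J(\tilde x)$ implies

$$\|Tv\|^2+\sum_j\rho_j\|v_{[j]}\|_1\lesssim\delta\|Tv\|+\delta\sum_j\kappa_j2^{-aj}\|v_{[j]}\|_2\lesssim\delta\|Tv\|.$$

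It follows that $\|v_{[j]}\|_2\lesssim\delta2^{aj}$ and $\|v_{[j]}\|_1\lesssim\delta2^{aj}n_j^{1/2}/\kappa_j$. By Hölder's inequality $\|v_{[j]}\|_p\lesssim\delta2^{aj}n_j^{1/p-1/2}/\kappa_j$. Therefore

$$\|v\|_{L^p}\lesssim\delta\sum_{j\le K}2^{j(\mu-\lambda)}/\kappa_j\lesssim\delta2^{K(\mu-\lambda)}\asymp\delta^{\lambda/\mu}.\qquad■$$

*Proof of Theorem 4.1.* We begin with the lower bounds. Let $\tau$ be a small multiple of $\delta$. By Lemma 4.2, two neighbors in $\Gamma_\tau$ are compatible with the same data and have distance $\gtrsim\delta^\lambda$. So every method has error $\gtrsim\delta^\lambda$.

Next let $\Phi$ have concavity at most $\gamma$ and error $\varepsilon$. Apply Lemma 3.1 to the points $x(t)$ and the noise $e(t)$ along $t=(j\tau,0,\dots,0)$, $0\le j\le n=\lfloor r_0/\tau\rfloor$. By Lemma 4.2(c), $|||T^*(Ly)_j|||_*$ is at most $2\Lambda\tau^2$ in the interior and $O(\tau+\Lambda\tau^2)=O(n\Lambda\tau^2)$ at the two ends. Dividing (3.1) by $n$ we get, with constants $c,C>0$,

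$$c\,\delta\tau^\mu-C\gamma\tau^2\lesssim\varepsilon\,\tau^{\mu-\lambda}\big(\tau^\beta\ell(\tau)+\delta\big).$$

Choose $\tau$ as a small multiple of $\min\{\delta^{1/\beta},(\delta/\gamma)^{1/(2-\mu)}\}$. Then the left hand side is at least $c\delta\tau^\mu/2$, and $\tau^\beta\le\delta$. Hence $\varepsilon\gtrsim\tau^\lambda/\ell(\delta)$.

For the upper bounds we claim that

$$\text{the error of }\Phi_\gamma\text{ is }\lesssim\delta^\lambda+(\delta/\gamma)^{\lambda/(2-\mu)}\qquad\text{if }\gamma\ge\delta^{2-2/\mu}.\tag{4.2}$$

Let $\pi$ minimize $Q$ and regard it as a measure on $\Theta$. In the notation of Lemma 4.2(a),

$$V(\pi)=\tfrac12\iint\|T(x_\vartheta-x_{\vartheta'})\|^2d\pi\,d\pi\gtrsim w^2.$$

So (2.3) gives $\gamma w^2\lesssim\delta^2$, and thus $w^\mu\lesssim\delta$. Comparison with the point mass at $\bar\vartheta$ yields

$$\|Tu_\pi-g\|^2+\gamma V(\pi)\le\big(\|Tu_\pi-g\|+Cw^\mu\big)^2.$$

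Hence $\gamma w^2\lesssim\delta w^\mu$, that is, $w\lesssim(\delta/\gamma)^{1/(2-\mu)}$. The true parameter $\vartheta^\dagger$ satisfies

$$|\bar\vartheta-\vartheta^\dagger|\lesssim\|T(x_{\bar\vartheta}-x_{\vartheta^\dagger})\|\lesssim w^\mu+\delta\lesssim\delta.$$

So the error is $\lesssim\int|\vartheta-\vartheta^\dagger|^\lambda d\pi\lesssim(w+\delta)^\lambda$, which is (4.2).

If $\mu\le1+\lambda/2$, then $\beta=\mu$, and Lemma 4.3 gives $\mathcal E_0\lesssim\delta^{\lambda/\beta}$. Otherwise $\beta=2+\lambda-\mu$, and $\gamma_0=\delta^{\lambda/\beta}$ satisfies the condition in (4.2). By Proposition 2.1 the convex penalty $\Psi_{\gamma_0}$ then has error

$$\lesssim\delta^\lambda+(\delta/\gamma_0)^{\lambda/(2-\mu)}+\gamma_0\asymp\delta^\lambda+\delta^{\lambda/\beta}.$$

Since $\mathcal E_\gamma\le\mathcal E_0$, it remains to treat the case where the minimum in $\mathcal R$ is attained by its second entry. Then $(\delta/\gamma)^{1/(2-\mu)}\le\delta^{1/\mu}$, which is the condition in (4.2). ■

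### 4.2 Cartoon images

Let $D$ be the unit disc. In polar coordinates $(r,\theta)$, let $\mathcal X$ be the class of indicators of the sets $\{r\le\rho(\theta)\}$, where $\rho\in C^{1,1}$ is periodic, $1/4\le\rho\le3/4$ and $|\rho''|\le1$. This is the piecewise constant version of the image model of [4].

**Corollary 4.4.** *Let $1\le p\le2$, and assume (4.1) with $1/2<a<1/2+1/(2p)$. Then for the $L^p$ error and small $\delta$*

$$\mathcal E_0(\delta)\asymp\delta^{\frac2{p(2a+1)}},\qquad\mathcal E_{1/2}(\delta)\lesssim\delta^{\frac4{p(2a+3)}}.$$

*The second exponent is strictly larger than the first.*

*Proof.* The lower bound in Theorem 4.1 with $s=1$ used only small shifts of one disc, and these lie in $\mathcal X$. The proof of Lemma 4.3 for $\sigma=0$ needs only that the images are bounded, are supported in a fixed compact subset of $D$, and have $O(2^j)$ non-zero wavelet coefficients at level $j$. This gives the first claim.

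The class is compact by the Arzelà–Ascoli theorem. In the Appendix we show that it is stable with exponent $4/(p(2a+3))$. So Proposition 2.1 gives the second claim. ■

The first rate is already attained for Lipschitz boundaries. In this range, therefore, no convex penalty draws any benefit in its rate from the smoothness of the edges.

## 5 On Parameter Choice and Random Noise

### 5.1 A posteriori parameter choices

If the weight $\alpha$ in $\|Tu-g\|^2+\alpha\Phi(u)$ depends on the data, then (3.2) may fail. The next theorem covers every such rule, including the discrepancy principle and rules that know the true solution.

**Theorem 5.1.** *In the setting of Theorem 4.1 assume also that $\|Tu\|\lesssim|||u|||$, which holds for instance if $p=2$ or $d=1$. Let*

$$0<b<\beta-\frac4{s+2}.$$

*Then there is $c>0$ with the following property. For all small $\delta$ and every proper convex $\Phi$ there are $x\in\mathcal X$ and $g$ with $\|g-Tx\|\le\delta$ such that, for every $\alpha>0$, every minimizer $u$ of $\|Tu-g\|^2+\alpha\Phi(u)$ satisfies*

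$$|||u-x|||\ge c\,\delta^{\lambda/b}.$$

For each $\lambda\in(0,1]$ there is an example with $d=1$ and $\beta=1+\lambda/2$. Take $p=2$, $\sigma=\lambda-1/2$, $a=1-\lambda/2$ if $\lambda<1$, and $p=1$, $\sigma=0$, $a=1$ if $\lambda=1$. Letting $s$ grow, we see that no parameter choice rule improves the general exponent $2\lambda/(2+\lambda)$.

We replace monotonicity by a counting argument. It uses a device from Dudley's approximation of convex bodies [11].

**Lemma 5.2.** *For $1\le j\le N$ let $t_j,\zeta_j\in\mathbb R^s$ and $h_j\in\mathbb R$ be bounded in norm by $M$. Suppose that for some $\eta\in(0,1]$*

$$h_i\ge h_j+\langle\zeta_j,t_i-t_j\rangle+\eta\qquad\text{whenever }i<j.$$

*Then $N\le C(s,M)\,\eta^{-1-s/2}$.*

*Proof.* Cover the ball of radius $2M$ by $O(\eta^{-s/2})$ balls of radius $\sqrt\eta$. Fix one of them, with center $z$, and put $H_j=h_j+\frac12|t_j-z|^2$. If $t_j+\zeta_j$ lies in this ball and $i<j$, then

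$$H_i-H_j\ge\eta+\langle t_j+\zeta_j-z,t_i-t_j\rangle+\tfrac12|t_i-t_j|^2\ge\eta/2.$$

The numbers $H_j$ are bounded. So the ball contains $t_j+\zeta_j$ for only $O(1/\eta)$ indices $j$. ■

*Proof of Theorem 5.1.* Put $\tau=\delta^{1/b}$ and $\varepsilon=c\tau^\lambda$, and suppose that the claim fails. Then for each $t\in\Gamma_\tau$ there is a minimizer for the data $Tx(t)+e(t)$, with some weight $\alpha$, whose error is less than $\varepsilon$. Enumerate $\Gamma_\tau$ as $t_1,\dots,t_N$ in such a way that these minimizers satisfy $\Phi(u_1)\le\dots\le\Phi(u_N)$. Write $x_j=x(t_j)$, $e_j=e(t_j)$ and $v_j=u_j-x_j$.

Let $i<j$. On the segment from $u_j$ to $u_i$ we have $\Phi\le\Phi(u_j)$. So on this segment $u_j$ minimizes the discrepancy to its own data, and the derivative at $u_j$ gives

$$\begin{aligned}0&\ge\langle e_j-Tv_j,T(u_i-u_j)\rangle\\&=\langle e_j,T(x_i-x_j)\rangle+\langle T^*e_j,v_i-v_j\rangle-\langle v_j,T^*T(x_i-x_j)\rangle+\langle Tv_j,Tv_j-Tv_i\rangle.\end{aligned}$$

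We bound the terms from below.

- If $c$ is small, then by Lemma 4.2(b) the first two terms add up to at least some $G\asymp\delta\tau^\mu$.
- By Lemma 4.2(c) the third term is at least $\langle q_j,t_i-t_j\rangle-\varepsilon\Lambda|t_i-t_j|^2$, where $q_j=-W(t_j)^*v_j$ and $|q_j|\lesssim\varepsilon$.
- The last term is at least $\frac12(\|Tv_j\|^2-\|Tv_i\|^2)$.

Hence the inequality in Lemma 5.2 holds with

$$h_j=|t_j|^2+\frac{\|Tv_j\|^2}{2\varepsilon\Lambda},\qquad\zeta_j=2t_j+\frac{q_j}{\varepsilon\Lambda},\qquad\eta=\min\Big\{1,\frac G{\varepsilon\Lambda}\Big\}.$$

Here $h_j$ and $\zeta_j$ are bounded independently of $\delta$, because $\|Tv_j\|\lesssim\varepsilon$ and $\Lambda\ge1$. Since $N\asymp\tau^{-s}$, the lemma yields $\eta\lesssim\tau^{2-4/(s+2)}$. On the other hand,

$$\frac G{\varepsilon\Lambda}\gtrsim\frac{\delta\tau^{2-\beta}}{\ell(\tau)}=\frac{\tau^{2+b-\beta}}{\ell(\tau)}.$$

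For small $\tau$ this contradicts $b<\beta-4/(s+2)$. ■

We do not claim that the exponent in Theorem 5.1 is sharp for fixed $s$.

### 5.2 White noise

Identify $\mathcal H$ with $\ell_2$ and let $g=Tx+\delta\xi$, where $\xi$ has independent standard normal entries. The functional now reads

$$\|Tu\|^2-2\langle Tu,g\rangle+\Phi(u).$$

We call $\Phi$ *admissible* if, almost surely, the series $\langle Tu,\xi\rangle$ converges for all $u$ in the domain of $\Phi$ and a minimizer exists. The *risk* of a measurably selected minimizer $u$ is

$$\sup_{x\in\mathcal X}\big(\mathbb E|||u-x|||^2\big)^{1/2}.$$

**Theorem 5.3.** *For small $\delta$, every admissible convex penalty chosen a priori has risk $\gtrsim\delta^{2/3}$ in the setting of Theorem 3.2, and risk $\gtrsim\delta^{\lambda/\beta}/\ell(\delta)$ in the setting of Theorem 4.1. In both settings the firm penalty $\Phi_{1/2}$ built on a minimal $\delta$-net of $\mathcal X$ has risk $\lesssim\big(\delta\sqrt{\log(1/\delta)}\big)^\lambda$, where $\lambda=1$ in the first setting.*

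*Proof.* Take the $x_j$ and $e_j$ from the proofs of the lower bounds, and use the data $y_j+e_j+\delta\xi$ with the same $\xi$ for all $j$. The white noise cancels in (3.2), so (3.1) holds almost surely.

By the Cameron–Martin formula, the law of $y_j+e_j+\delta\xi$ has a density with respect to that of $y_j+\delta\xi$. The second moment of this density is $\exp(\|e_j\|^2/\delta^2)\le\exp(1)$. By the Cauchy–Schwarz inequality, $\mathbb E|||u_j-x_j|||$ is at most $\exp(1/2)$ times the risk. Taking expectations in (3.1) gives the lower bounds as before.

For the upper bound note that the net has $\delta^{-O(1)}$ points. Let $x_0$ be a net point with $\|T(x_0-x^\dagger)\|\le\delta$, and let $Z$ be the maximum of

$$|\langle\xi,T(x-x_0)\rangle|\,/\,\|T(x-x_0)\|$$

over the other net points $x$. Then $\mathbb EZ^2\lesssim\log(1/\delta)$. For a minimizing measure $\pi$ put $w^2=\int\|T(x-x_0)\|^2d\pi$. Comparison with the point mass at $x_0$ gives

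$$\|T(u_\pi-x^\dagger)\|^2+\tfrac12V(\pi)\le\delta^2+2\delta Zw.$$

Hence

$$w^2\le V(\pi)+2\|T(u_\pi-x^\dagger)\|^2+2\delta^2\le4\delta^2+4\delta Zw,$$

so $w\le\delta(2+4Z)$. By (2.1) the error is at most $C_0(w+\delta)^\lambda$, and Jensen's inequality completes the proof. ■

## A Appendix

### Proof of Lemma 4.2

Write $f_h=f(\cdot-h)$ and $\nu=\sigma+1/2$. A scalar subscript means a shift along the first axis. For $q\in\{p,2,p'\}$ and bounded $h$,

$$\|f_h-f\|_q\lesssim|h|^{\sigma+1/q}.\tag{A.1}$$

This is clear for $\sigma=0$. Otherwise $q=2$. Then one integrates $|f|^2+|f_h|^2$ within distance $2|h|$ of $\partial B$, and uses $|\nabla f|\lesssim\operatorname{dist}(\cdot,\partial B)^{\sigma-1}$ elsewhere.

Let $P_j$, $j\ge0$, be Littlewood–Paley projections, and put

$$N_{k,q}(u)=\sum_j2^{-kj}\|P_ju\|_q.$$

This is the norm of the Besov space $B^{-k}_{q,1}$. We have $\|u\|_{H^{-a}}\lesssim N_{a,2}(u)$. We also have $\|Au\|_q\lesssim N_{2a,q}(u)$, since $A$ maps $B^{-2a}_{q,1}$ boundedly into $B^0_{q,1}\subset L^q$ for $1\le q\le\infty$ [24, Section 6.2].

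By (A.1), $\|P_jf\|_q\lesssim2^{-j(\sigma+1/q)}$. Suppose that $m:=k+\sigma+1/q>1$. Then Bernstein's inequality shows that $N_{k,q}(\nabla f)<\infty$ and

$$N_{k,q}(f_h-f+h\cdot\nabla f)\lesssim\sum_j2^{-jm}\min\{2^j|h|,4^j|h|^2\}\lesssim|h|^{\min\{m,2\}},\tag{A.2}$$

with an additional factor $\log(2+1/|h|)$ if $m=2$.

(a) The first estimate follows from (A.1). Take $(k,q)=(a,2)$ in (A.2), so that $m=\mu$. It shows that $\vartheta\mapsto x_\vartheta\in H^{-a}$ is Lipschitz, with a first order Taylor remainder $O(|\vartheta-\vartheta'|^\mu)$. When the expansion at $\bar\vartheta$ is integrated against $\pi$, the linear term vanishes. As $\mu<2$, this gives the bound $w^\mu$.

For the lower Lipschitz bound choose $\chi_i\in C_c^\infty$ equal to one on $Q_i+B$ and zero on the other such sets. Then

$$\langle x_\vartheta,\chi_i\rangle=c_i\int f,\qquad\langle x_\vartheta,z\chi_i\rangle=c_im_i\int f.$$

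These functionals are continuous on $H^{-a}$. Since $c_i\ge1$, they determine $\vartheta$ in a Lipschitz way.

(b) Consider the points $z$ with $z_1\le-|z|/2$ and $\tau/8\le r-|z|\le\tau/4$. They form a set of measure $\asymp\tau$. On it $f\asymp\tau^\sigma$, while $f_t=0$ for every $t\ge\tau$. Therefore, for $t\ge\tau$,

$$\|f-f_t\|_p\gtrsim\tau^\lambda,\qquad\|f-f_\tau-f_t+f_{t+\tau}\|_2\gtrsim\tau^\nu.\tag{A.3}$$

The first inequality proves the last claim of (b).

Let $\omega$ be a standard mollifier of radius $\kappa\tau$. Put $G=\omega-\omega_\tau$ and $\check G(z)=G(-z)$, and define

$$\varphi=-\check G*G*f.$$

By (A.1), $\|\omega*f-f\|_2\lesssim(\kappa\tau)^\nu$. So for a small fixed $\kappa$, (A.3) gives

$$\langle\varphi,f_t-f\rangle=\tfrac12\|G*(f-f_t)\|_2^2\gtrsim\tau^{2\nu}\qquad\text{for }|t|\ge\tau.$$

Moreover, by (A.1),

$$\|\varphi\|_{H^a}\lesssim\tau^{-a}\|G*f\|_2\lesssim\tau^{\nu-a},\qquad\|\varphi\|_{p'}\lesssim\tau^{\sigma+1/p'}.$$

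Let $\varphi^{(t)}$ be the sum of the translates of $\varphi$ to the $s$ centers of $x(t)$. For small $\tau$ each translate is supported in $D$ and does not meet the other objects. By (4.1), $|\langle\varphi^{(t)},u\rangle|\lesssim\tau^{\nu-a}\|Tu\|$ for all $u\in\mathcal K$. The Riesz representation theorem thus provides $e(t)$ with

$$\|e(t)\|\le\delta,\qquad T^*e(t)=c\,\delta\tau^{a-\nu}\varphi^{(t)},$$

where $c>0$ is a constant. The claims follow from $a+\nu=\mu$ and $a-\nu+\sigma+1/p'=\mu-\lambda$.

(c) Let $W(t)$ be the derivative of $t\mapsto(Ax(t))|_D$. Take $(k,q)=(2a,p')$ in (A.2). Then $m=2\mu-\lambda>1$ and $\min\{m,2\}=\beta+\mu-\lambda$. Every non-zero coordinate of $t'-t$ has modulus at least $\tau$. So the claim holds with $\Lambda=C\tau^{\min\{m,2\}-2}\ell(\tau)$. ■

### Stability of the cartoon class

Let $x,\tilde x$ be distinct images with radial functions $\rho,\tilde\rho$. Put $q=\rho^2-\tilde\rho^2$ and $h=\|q\|_2^{1/2}\lesssim1$. Since $q''$ is bounded and $\|q'\|_2^2\le\|q\|_2\|q''\|_2$, we have

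$$\|q^{(k)}\|_2\lesssim h^{2-k},\qquad k=0,1,2.$$

In particular $\|\rho-\tilde\rho\|_\infty\le C_1h$.

Choose $\chi\in C_c^\infty(\mathbb R)$ equal to one on $[-C_1,C_1]$, and $\chi_0\in C_c^\infty(1/8,1)$ equal to one on $[1/4,3/4]$. Define

$$\varphi(r,\theta)=q(\theta)\,\chi\Big(\frac{r-\rho(\theta)}h\Big)\chi_0(r).$$

Then $\langle x-\tilde x,\varphi\rangle=\frac12\|q\|_2^2=\frac12h^4$. The function $\varphi$ is supported in a layer of width $O(h)$, so $\|\varphi\|_{H^k}\lesssim h^{5/2-k}$ for $k=0$ and $k=2$. By interpolation this also holds for $k=a$. Hence (4.1) gives

$$h^{a+3/2}\lesssim\|T(x-\tilde x)\|.$$

Finally,

$$\|x-\tilde x\|_p^p=\tfrac12\|q\|_1\lesssim h^2\lesssim\|T(x-\tilde x)\|^{4/(2a+3)}.\qquad■$$
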